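# A Succinct Compositional Semantics for Stratified U-Datalog over Finite and Infinite Universes

Claude

*Autonomous unpublished manuscript*

**Abstract.** U-Datalog is a deductive language whose derivations collect insertions and deletions, to be executed only if they are consistent. For stratified programs, Bertino, Catania and Gori defined a compositional semantics: a finite recursion-free program with the same answers. Their result needs a fixed finite Herbrand universe, and on $n$ constants it can require $2^{n-1}$ rules. In this paper we assume only that each answer has at most $m$ updates and a derivation with at most $t$ nodes. For every fixed stratified program we construct, in the same target language, a semantics with $O(1)$ rules and size $O(m+\log t)$. It is correct under this assumption over every universe with at least two elements. For safe programs of arity at most $k$ and databases with $n$ constants, the size is $O(n^k)$. Both bounds are optimal in the worst case. On first-order axiomatizable classes of possibly infinite databases, the assumption, for some $m$ and $t$, is also necessary for a finite semantics to exist.

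## 1 Introduction

Deductive update languages use the same rules to select data and to describe changes to them. In U-Datalog [1] the changes are deferred. A marking phase computes the answers to a goal, each consisting of bindings and a consistent set of updates. An update phase then executes the union of these sets, unless it contains a conflict. A program transformation must therefore take account of updates as well as bindings.

One such transformation is the *compositional semantics*, which comes from the theory of open programs [2]. It replaces the intensional database by rules whose bodies mention only extensional predicates. Without negation, it is obtained by unfolding and is in general infinite. With negation, unfolding would have to negate infinitely many bodies at once.

Bertino, Catania and Gori [3] overcome this difficulty by fixing a finite Herbrand universe and stopping the unfolding by the method of [4]. Their main result [3, Theorem 7] says that a safe stratified program then has the same answers as a finite, safe, recursion-free program with first-order formulas in its bodies. The semantics has to be recomputed when a transaction enlarges the universe, and no bound on its size is given.

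In this paper we strengthen that theorem, keeping its source and target languages. Call a database *$(m,t)$-bounded* if every answer has at most $m$ updates and a derivation with at most $t$ nodes. Throughout, the program is fixed and universes have at least two elements. We prove the following results.

- One recursion-free program, with $O(1)$ rules and size $O(m+\log t)$, is correct on all $(m,t)$-bounded databases, whatever their size and universe. It preserves safety. On any other database it returns either exactly the right answers or none (Theorem 6).
- For safe programs of arity at most $k$, size $O(n^k)$ suffices for all databases with $n$ constants. A union of these programs is an infinite semantics that is correct on all finite databases (Theorem 7).
- On a first-order axiomatizable class of possibly infinite databases, a finite semantics exists only if the whole class is $(m,t)$-bounded for some $m,t$ (Theorem 8).
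- Both size bounds are optimal in the worst case (Theorem 9). For a program with three rules, the semantics of [3] needs $2^{n-1}$ rules where ours has size $O(\log n)$ (Theorem 10).

The construction uses several known ideas. The balancing of derivations comes from Ruzzo [5] and from Ullman and Van Gelder [6]; see [7] for a recent use in provenance. Sharing one copy of a subformula through a universal quantifier goes back to Stockmeyer and Meyer [8] and, for fixpoint queries, to Immerman [9]. Without updates, these ideas already give formulas of size $O(\log t)$, and we claim no novelty for that case.

Two other works are close to ours. Gottlob and Schwentick [10] obtain polynomial nonrecursive rewritings by guessing a short derivation. Calautti et al. [11] study the exact set of facts used by a Datalog derivation, which behaves much like a set of updates. They give polynomial certificates for it and prove that its recognition is NP-complete in data complexity.

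Two difficulties remain. First, an answer is not a tuple of bounded length. Balancing derivations of answers directly costs $m$ symbols at each of $\log t$ levels, which gives $O(m\log t)$, or $O(n^{2k})$. We obtain the sum instead of the product by guessing the updates once and passing a pointer to them through the derivation. Second, under negation a missing answer can create a wrong one. We therefore make the rules test their own completeness, within the same size.

Section 2 recalls the language, Section 3 presents the construction and the lower bounds, and Section 4 concludes. All proofs are in the Appendix. Familiarity with Datalog and first-order logic is assumed.

## 2 U-Datalog with negation

### 2.1 Syntax

There are finitely many predicates, divided into extensional and intensional ones, and $k\ge1$ bounds their arities. An *update* is an extensional atom with a sign, $+$ or $-$. A set of ground updates is *consistent* if it contains no atom with both signs.

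A program $IDB$ is a finite set of function-free rules $A\leftarrow\tilde u,\tilde L$. Here $A$ is an intensional atom, $\tilde u$ is a sequence of updates, and $\tilde L$ is a sequence of literals. Equality constraints are eliminated by substitution. The positive intensional atoms of $\tilde L$ are the *calls* of the rule, and $c\ge2$ bounds their number.

Programs are *stratified*. The rules are partitioned into $P_1,\dots,P_s$, with all rules for one predicate in the same part. Put $IDB_i=P_1\cup\dots\cup P_i$. A predicate called in $P_i$ has all its rules in $IDB_i$, and a predicate negated in $P_i$ has all its rules in $IDB_{i-1}$.

In [3], a variable may receive its value from a constant of the goal. We formalize this condition as follows.

**Definition 1.** $IDB$ is *safe (through query invocation)* if each intensional predicate $p$ is equipped with a nonempty family $\mathcal I(p)$ of sets of argument positions with the following property. Take a rule for $p$ and $I\in\mathcal I(p)$. Call a term *bound* if it is a constant or occurs in the head at a position in $I$. Then:

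1. every variable of the rule is bound or occurs in a positive body atom;
2. for every call, with predicate $q$, there is $J\in\mathcal I(q)$ such that its arguments at the positions in $J$ are bound.

A goal is *admissible* if it satisfies 1 and 2 when only constants count as bound. □

**Example 1.** The following program is modelled on the running example of [3].

$$\begin{aligned}
above(X,Y)&\leftarrow -staff(Y),\ boss(X,Y)\\
above(X,Y)&\leftarrow boss(X,Z),\ above(Z,Y)\\
promote(X)&\leftarrow +staff(X),\ above(X,Y)\\
hire(X,Y)&\leftarrow +boss(X,Y),\ staff(Y),\ \neg promote(Y)
\end{aligned}$$

It is safe, with $\mathcal I(hire)=\{\{1\}\}$ and $\mathcal I(above)=\mathcal I(promote)=\{\emptyset\}$. The admissible goal $hire(a,Y)$ can bring a new constant $a$ into the database. ◇

### 2.2 Semantics

A *database* consists of a universe $\mathcal H$ and a set $EDB$ of ground extensional atoms over $\mathcal H$. The universe contains the constants of the program and has at least two elements. Both sets may be infinite. The database is called *finite* if $EDB$ is finite.

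#### 2.2.1 Marking phase

We compare answer constraints by their ground instances, so we state the semantics of [3] in ground form.

An *instance* is a rule with an assignment of constants to its variables. A *tree* is a finite ordered tree labelled by instances, in which a node with calls $C_1,\dots,C_r$ has $r$ children, with heads $C_1,\dots,C_r$. The *head* of a tree $\tau$ is that of its root. Its *size* is its number of nodes, and $upd(\tau)$ is the set of all its updates.

For a set $E$ of instances, an *$E$-tree* is a tree with labels in $E$. We put

$$Ans(E)=\{(head(\tau),upd(\tau))\mid \tau\text{ is an $E$-tree and }upd(\tau)\text{ is consistent}\}.$$

**Definition 2.** Let $S_0=\emptyset$. For $i=1,\dots,s$, let $E_i$ consist of the instances of rules of $IDB_i$ such that

- their extensional literals are true in $EDB$, and
- none of their negated intensional atoms $B$ has a pair $(B,U)$ in $S_{i-1}$.

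Let $S_i=Ans(E_i)$. The *answers* of $IDB$ are the elements of $S_s$. □

Thus $\neg B$ holds when $B$ has no consistent derivation, and it contributes no update. By stratification and induction on $i$, the set $E_i$ is the restriction of $E_s$ to the rules of $IDB_i$. Consequently $S_i\subseteq S_s$, and an $E_s$-tree whose root comes from $IDB_i$ is an $E_i$-tree.

#### 2.2.2 Compositional semantics

The target language consists of the extended rules of [3] that have no intensional predicate in their bodies.

**Definition 3.** A *flat rule* has the form

$$A\leftarrow\tilde b,\tilde u,\tilde L\diamond F.$$

Here $\tilde b$ consists of equalities, $\tilde u$ of updates, and $\tilde L$ of positive extensional atoms. The optional formula $F$ is in prenex disjunctive normal form over the extensional predicates and equality. Its quantifiers range over $\mathcal H$.

The answers of the rule are the pairs $(A\theta,U)$, where the ground substitution $\theta$ makes $\tilde b$, $\tilde L$ and $F$ true, and $U$ is the set of updates in $\tilde u\theta$, required to be consistent. A *flat program* is a set of flat rules. It *agrees* with $IDB$ on a database if the two have the same answers. It is *safe* if its unquantified variables satisfy condition 1 of Definition 1, with only the atoms of $\tilde L$ counted as positive body atoms. □

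Programs that agree give the same solutions to every goal, and hence the same result in the update phase.

The size $|\cdot|$ of a formula or program is its number of symbol occurrences, each variable counting as one symbol. Constants hidden in asymptotic notation depend only on $IDB$ and its vocabulary.

## 3 Removing the finite domain assumption

Instead of restricting the universe, we restrict the resources that an answer needs.

**Definition 4.** Let $m\ge1$ and $t\ge2$. Let $Ans_{m,t}(E)$ be the set of pairs in $Ans(E)$ that have at most $m$ updates and are given by some $E$-tree of size at most $t$. A database is *$(m,t)$-bounded* if $S_s=Ans_{m,t}(E_s)$. □

**Example 2.** In Example 1, suppose that any two constants joined by a nonempty $boss$ path are joined by one of length at most $d$, where $d\ge1$. Then the database is $(2,d+1)$-bounded, however many employees it contains. ◇

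We first describe $Ans(E)$ by a short formula, given a formula for $E$. We then apply this description stratum by stratum and turn the result into flat rules.

### 3.1 Describing answers by formulas

#### 3.1.1 Coding

Fix variables $Z_0,Z_1$, which will denote distinct constants. An *object* is a symbol from a fixed finite set, applied to a bounded number of constants. Ground atoms, ground updates, instances and two markers $\varepsilon,*$ are objects. So are the tuples of bounded length that we form from them below.

The *code* of an object lists its symbol in binary, using $Z_0,Z_1$, and then its constants. It is padded with $Z_0$ to a fixed length. Each object has exactly one code. A quantifier over objects of a given kind is thus a fixed block of ordinary quantifiers, relativized to a fixed formula.

By a case distinction on symbols, fixed formulas express:

- equality of objects and the components of a tuple;
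- the head, calls, updates and negated atoms of an instance;
- the truth of the extensional literals of an instance;
- the conflict of two updates.

We therefore write formulas directly in terms of objects. Theorems 2 and 3 hold for any distinct values of $Z_0,Z_1$.

A *list* is a sequence $\tilde u=(u_1,\dots,u_m)$ whose entries are ground updates or $\varepsilon$. We write $set(\tilde u)$ for the set of its updates. Membership in $set(\tilde u)$ has a formula of size $O(m)$. So do consistency of this set and equality of two such sets, since each needs a bounded number of membership tests.

#### 3.1.2 Tracking of updates

It is easy to require that a tree use only updates from a list. We must also require that it use all of them, without recording at each node which ones have been seen. If the list follows the order in which the updates first appear, it is enough to record the latest new one.

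Put $u_0=\varepsilon$ and order $Q=set(\tilde u)\cup\{\varepsilon\}$ by first occurrence in $u_0,\dots,u_m$. On $Q$, this strict order is defined by $\lambda_0(x,y)$, where

$$\lambda_{m+1}\equiv false,\qquad \lambda_i\equiv y\ne u_i\wedge(x=u_i\vee\lambda_{i+1}).$$

Hence its successor relation and its greatest element $last(\tilde u)$ have definitions of size $O(m)$.

For *states* $q,q'\in Q$, write $q\xrightarrow{v}q'$ if $v\in set(\tilde u)$ and either $q'=q$, or $q'=v$ and $v$ is the successor of $q$. We combine this automaton with the program by the product construction of Bar-Hillel, Perles and Shamir [12].

**Definition 5.** An *annotated atom* is a triple $(A,q,q')$, where $A$ is a ground intensional atom and $q,q'$ are ground updates or $\varepsilon$.

Let $\rho$ be an instance with head $A$, updates $v_1,\dots,v_h$ and calls $C_1,\dots,C_r$. An *annotated instance* $(\rho,q_0,\dots,q_{h+r})$ has head $(A,q_0,q_{h+r})$ and calls $(C_i,q_{h+i-1},q_{h+i})$, for $1\le i\le r$. It is *valid* for $E$ and $\tilde u$ if $\rho\in E$, all $q_i$ lie in $Q$, and $q_{i-1}\xrightarrow{v_i}q_i$ for $1\le i\le h$. □

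Trees of annotated instances are defined as before. Erasing the states from one gives an ordinary tree of the same size, of which it is an *annotation*.

**Theorem 1.** Let $\tau$ be an $E$-tree with head $A$.

1. If $\tau$ has an annotation with head $(A,\varepsilon,last(\tilde u))$ whose labels are valid for $E$ and $\tilde u$, then $upd(\tau)=set(\tilde u)$.
2. If $|upd(\tau)|\le m$, then $\tau$ has such an annotation for some list $\tilde u$. □

#### 3.1.3 Balancing of derivations

Annotated instances have codes whose length does not depend on $m$, so their trees can be balanced cheaply. The validity test, however, is long and should be written only once. For this reason we pass it down the recursion together with the assertions about subtrees.

A *claim* is an annotated instance or a pair $(\alpha,\beta)$, where $\alpha$ is an annotated atom and $\beta$ is an annotated atom or $*$. Informally, $(\alpha,*)$ says that $\alpha$ has a tree, and $(\alpha,\beta)$ says that it has one with a single subtree, for $\beta$, left out.

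**Definition 6.** The fixed formula $Step(x,y_1,\dots,y_{c+2})$ on claims holds if $y_1=x$, or if all the following conditions hold:

- $y_1$ is an annotated instance, with head $\gamma$ and calls $\gamma_1,\dots,\gamma_r$;
- $x=(\alpha,\beta)$, $y_2=(\alpha,\gamma)$, and $y_{2+i}=(\gamma_i,\beta_i)$ for $1\le i\le r$;
- either $\beta$ and all $\beta_i$ are $*$, or exactly one $\beta_i$ differs from $*$ and it equals $\beta$.

Given a formula $V$ on annotated instances, possibly with parameters, let $\Psi_0(x)$ say that $x$ is an annotated instance satisfying $V$ or has the form $(\alpha,\alpha)$. Put

$$\Psi_{j+1}(x)\equiv\exists\tilde y\,\Big(Step(x,\tilde y)\wedge\forall z\,\big((\textstyle\bigvee_i z=y_i)\rightarrow\Psi_j(z)\big)\Big).$$

Finally, let $Tree_t[V](\alpha)\equiv\Psi_{2\lfloor\log_2t\rfloor+2}((\alpha,*))$. □

**Theorem 2.** $Tree_t[V]$ has size $|V|+O(\log t)$. If it holds of $\alpha$, then $\alpha$ is the head of a tree whose labels satisfy $V$. It holds of $\alpha$ whenever such a tree of size at most $t$ exists. □

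### 3.2 Compositional semantics

#### 3.2.1 Elimination of negative literals

Theorems 1 and 2 give a formula that describes some of the answers. It can be used under negation only if it describes all of them. Since $Ans(E)$ is a least fixpoint, it suffices to check that one more rule application gives nothing new.

**Definition 7.** Let the formula $En$ define a set $E$ of instances. Let $V_{\tilde v}$ express validity for $E$ and $\tilde v$. The formula $\Phi[En](A,\tilde u)$ is

$$set(\tilde u)\text{ is consistent}\ \wedge\ \exists\tilde v\,\exists q\,\big(set(\tilde v)=set(\tilde u)\wedge q=last(\tilde v)\wedge Tree_t[V_{\tilde v}]((A,\varepsilon,q))\big).$$

The formula $\Gamma[En]$ says the following of every instance $\rho$, with calls $C_1,\dots,C_r$, and all lists $\tilde u_1,\dots,\tilde u_c$. Let $W$ consist of the updates of $\rho,\tilde u_1,\dots,\tilde u_r$. If $En(\rho)$ holds, $\Phi[En](C_i,\tilde u_i)$ holds for all $i\le r$, and $W$ is consistent, then

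$$\exists\tilde u\,\big(set(\tilde u)=W\wedge\Phi[En](head(\rho),\tilde u)\big).\qquad\Box$$

For a formula $\Phi(A,\tilde u)$, let $\|\Phi\|$ be the set of pairs $(A,set(\tilde u))$ for which it holds.

**Theorem 3.** $\Phi[En]$ and $\Gamma[En]$ have size $O(|En|+m+\log t)$, and

$$Ans_{m,t}(E)\subseteq\|\Phi[En]\|\subseteq Ans(E).$$

Moreover, $\Gamma[En]$ holds if and only if $\|\Phi[En]\|=Ans(E)$. □

We now follow the strata.

**Definition 8.** Let $\Phi_0\equiv false$. For $i=1,\dots,s$, let $En_i(\rho)$ say that $\rho$ is an instance of a rule of $IDB_i$, that its extensional literals are true, and that $\neg\exists\tilde u\,\Phi_{i-1}(B,\tilde u)$ holds for each of its negated intensional atoms $B$. Put

$$\Phi_i\equiv\Phi[En_i],\qquad\Gamma\equiv\Gamma[En_1]\wedge\dots\wedge\Gamma[En_s].\qquad\Box$$

#### 3.2.2 Construction of the rules

A flat rule must display its updates outside its formula. For safety, it must also display where their constants come from. Several update atoms may take the same value, so we need to distinguish only which kinds of updates occur, and not how many there are of each kind.

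**Definition 9.** Suppose that $IDB$ is safe. An *origin* is a constant of $IDB$, one of $k$ *parameters* $Y_1,\dots,Y_k$, or an argument position of an extensional predicate. A *type* is an intensional or signed extensional predicate, together with an origin for each argument.

A *copy* of a type is the atom or update obtained as follows. Constants and parameters stand for themselves. For each argument whose origin is position $j$ of $e$, we use a fresh variable $X$. We also create a *guard* $e(\dots,X,\dots)$, with $X$ at position $j$ and fresh variables elsewhere.

Choose a type $\sigma$ for an intensional predicate $p$ and a set $T$ of update types. Require that, for every $I\in\mathcal I(p)$, each parameter occurring in $\sigma$ or $T$ occur in $\sigma$ at a position in $I$. The corresponding *frame* is the rule whose head is a copy of $\sigma$ and whose body consists of $m$ copies of each type in $T$ and all the guards.

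If $IDB$ is not assumed safe, we take instead one frame for each $p$ and each set $T$ of signed extensional predicates. Its head has predicate $p$, its body has $m$ updates for each member of $T$, and all arguments are distinct variables. □

**Theorem 4.** There are $O(1)$ frames, each of size $O(m)$. On every database, each answer of $IDB$ with at most $m$ updates is an answer of some frame. If $IDB$ is safe, the frames are safe for the same families $\mathcal I(p)$. □

The usual conversion to disjunctive normal form is exponential. A form of Tseitin's encoding [13] avoids this cost.

**Theorem 5.** Every first-order formula $\varphi$, written with the connectives $\neg,\wedge,\vee,\rightarrow$, can be converted in polynomial time into a formula in prenex disjunctive normal form of size $O(|\varphi|)$. The two have the same free variables and are equivalent over every universe with at least two elements. □

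**Definition 10.** The program $\mathcal C_{m,t}$ contains, for each frame $A\leftarrow\tilde u,\tilde L$, the rule $A\leftarrow\tilde u,\tilde L\diamond F$. Here $F$ is the normal form given by Theorem 5 for

$$\exists Z_0\exists Z_1\,\Big(Z_0\ne Z_1\wedge\Gamma\wedge\exists\tilde v\,\big(set(\tilde v)=set(\tilde u)\wedge\Phi_s(A,\tilde v)\big)\Big),$$

where $set(\tilde u)$ denotes the set of updates of the frame. □

We can now state the main result.

**Theorem 6.** Let $IDB$ be a stratified program, $m\ge1$ and $t\ge2$. The flat program $\mathcal C_{m,t}$ does not depend on the universe and has the following properties.

1. It has $O(1)$ rules and size $O(m+\log t)$, and it is computable in time polynomial in $m+\log t$.
2. It agrees with $IDB$ on every $(m,t)$-bounded database. On every other database, it either agrees with $IDB$ or has no answers.
3. If $IDB$ is safe, then $\mathcal C_{m,t}$ is safe and every admissible goal remains admissible. □

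**Example 3.** For the program of Example 1, $\mathcal C_{2,d+1}$ has size $O(\log d)$. It remains correct after any number of $hire$ transactions, as long as the condition of Example 2 holds. ◇

To compare Theorem 6 with [3], we bound $m$ and $t$ in terms of the number of constants. For $n\ge2$, call a database *$n$-small* if $|\mathcal H|\le n$, or if $IDB$ is safe and $EDB$ contains at most $n$ constants. The first case includes the setting of [3]. The second puts no bound on the universe.

Let $\mu(n)$ be the largest number of updates in an answer on an $n$-small database, or $0$ if there are no answers. A program is *piecewise linear* if each rule has at most one call that is mutually recursive with its head.

**Theorem 7.** Let $IDB$ be a stratified program.

1. Some $\mathcal C_{m,t}$ of size $O(n^k)$ agrees with $IDB$ on all $n$-small databases.
2. If $IDB$ is piecewise linear, size $O(\mu(n)+\log n)$ suffices.
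3. If $IDB$ is safe, the infinite safe flat program $\bigcup_{b=1,2,4,\dots}\mathcal C_{b,2^b}$ agrees with it on every finite database. An initial part of size $O(n^k)$ already agrees with it on all databases whose $EDB$ has at most $n$ constants. □

### 3.3 Optimality

We first examine the hypothesis. Call a class of databases *elementary* if it consists of all databases, finite or infinite, that satisfy a given set of first-order sentences over the extensional predicates. Sentences and programs here use a fixed set of constants, common to all universes. The next result adapts the compactness argument for inductive definitions of Barwise and Moschovakis [14].

**Theorem 8.** Let $IDB$ be stratified and let $K$ be an elementary class. Some finite flat program agrees with $IDB$ on all of $K$ if and only if there are $m,t$ such that all members of $K$ are $(m,t)$-bounded. □

Thus, whenever any finite compositional semantics exists on such a class, some $\mathcal C_{m,t}$ is one.

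We next examine the size. A tree of size $t$ has $O(t)$ updates, so the condition $m\le t$ below covers the relevant range up to a constant factor.

**Theorem 9.**

1. A flat program that agrees with $IDB$ on all $n$-small databases has size at least $\mu(n)$.
2. For each $k\ge1$ there is a safe negation-free program of arity $k$ with the following property. For every fixed universe of $n$ constants, every flat program that agrees with it on all databases over that universe has size at least $n^k$.
3. There is a safe negation-free program with the following property. Let $1\le m\le t$, $t\ge2$ and $|\mathcal H|\ge t$. Every finite flat program that agrees with it on all finite $(m,t)$-bounded databases over $\mathcal H$ has size $\Omega(m+\log t)$. □

In particular, for *every* piecewise linear program with $\mu(n)=\Omega(\log n)$, the least size of a semantics for the $n$-small databases is $\Theta(\mu(n))$, and our construction attains it.

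Finally, these bounds cannot be reached by simplifying the result of unfolding. On a negation-free program, the construction of [3] produces flat rules without a formula $F$.

**Theorem 10.** Let $|\mathcal H|=n\ge2$ and consider the program

$$w(X)\leftarrow end(X),\qquad w(X)\leftarrow e_0(X,Y),w(Y),\qquad w(X)\leftarrow e_1(X,Y),w(Y).$$

Every flat program without formulas that agrees with it on all databases over $\mathcal H$ has at least $2^{n-1}$ rules. In contrast, $\mathcal C_{1,n}$ agrees with it on these databases and has size $O(\log n)$. □

## 4 Concluding remarks

We have given a finite compositional semantics for stratified U-Datalog that needs only bounds on the updates and derivations of the answers. Its size is optimal in the worst case, and on elementary classes such bounds are necessary.

The results concern the size of the semantics, not the time needed to evaluate it, and the hidden constants may be exponential in the program. Theorem 8 uses compactness and is not claimed for arbitrary classes of finite databases. It remains to determine the best size for individual programs that generate few updates but are not piecewise linear.

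## Appendix: Proofs

**Proof of Theorem 1.** Define the *word* of a tree as the sequence of updates of its root, followed by the words of its subtrees from left to right. Its set of letters is $upd(\tau)$.

An $E$-tree with head $A$ has a valid annotation with head $(A,q,q')$ if and only if the automaton has a run on its word from $q$ to $q'$. This follows by induction on the tree. The states $q_0,\dots,q_h$ at the root describe the run on the updates of the root, and $q_{h+i-1},q_{h+i}$ are the endpoints of the run on the word of the $i$-th subtree.

1. A run reads only letters of $set(\tilde u)$. A run from $\varepsilon$ to $last(\tilde u)$ visits every state, because it can move only to a successor. It first enters a state $v\ne\varepsilon$ by reading $v$. Hence the letters read are exactly those of $set(\tilde u)$.

2. List the distinct letters of the word in order of first occurrence, and pad the list with $\varepsilon$. Advance at each first occurrence and stay in place at every other letter. This is a run from $\varepsilon$ to $last(\tilde u)$. □

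**Proof of Theorem 2.** The formula $V$ occurs once in $\Psi_0$. The formula $\Psi_{j+1}$ consists of one copy of $\Psi_j$ and $O(1)$ further symbols. The parameters of $V$ occur only in that innermost copy, apart from $Z_0,Z_1$. This gives the size.

In the rest of the proof, all labels satisfy $V$. A *context* for $(\alpha,\beta)$ is a tree with head $\alpha$ in which the subtree of exactly one call, equal to $\beta$, is missing. We call this position the *hole*. We also allow the empty context, of size $0$, for $(\alpha,\alpha)$.

Call a claim *correct* if it is an annotated instance satisfying $V$, a pair $(\alpha,*)$ that has a tree, or a pair $(\alpha,\beta)$ that has a context. The claims satisfying $\Psi_0$ are correct. Suppose that $Step(x,\tilde y)$ holds and all $y_i$ are correct. If $y_1=x$, then $x$ is correct. Otherwise, put the node $y_1$ in the hole of a context for $y_2$, and attach trees or contexts for $y_3,\dots,y_{r+2}$ below it. The result witnesses $x$. So every $\Psi_j$ holds only of correct claims.

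For the last assertion, note that $\Psi_j$ implies $\Psi_{j+1}$, by taking all $y_i=x$. Unused arguments of $Step$ can always be filled with $y_1$. We show by induction on $j$ that the claim of any tree or context of size less than $2^j$ satisfies $\Psi_{2j}$. For $j=0$ there are only empty contexts.

Consider a tree of size $N<2^{j+1}$. Choose a deepest node $v$ whose subtree has more than $N/2$ nodes. Removing this subtree leaves a context of size less than $N/2$. The subtrees at the children of $v$ have size at most $N/2$. Their claims, the claim of the context, and the label of $v$ all satisfy $\Psi_{2j}$. Hence the claim of the tree satisfies $\Psi_{2j+1}$.

Now consider a nonempty context of size $N<2^{j+1}$. On the path from the root to the hole, choose the deepest node $v$ whose subtree has more than $N/2$ nodes. The context above $v$ and the possibly empty context below $v$ have size at most $N/2$, so their claims satisfy $\Psi_{2j}$. The other calls of $v$ carry trees of size less than $2^{j+1}$, whose claims satisfy $\Psi_{2j+1}$ by the preceding paragraph. Hence the claim of the context satisfies $\Psi_{2j+2}$.

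Since $t<2^{\lfloor\log_2t\rfloor+1}$, the theorem follows. □

**Proof of Theorem 3.** Write $\Phi$ for $\Phi[En]$. Validity needs one copy of $En$ and boundedly many membership and successor tests, so $|V_{\tilde v}|=|En|+O(m)$. Theorem 2 gives the size of $\Phi$. The formula $\Gamma[En]$ has boundedly many list quantifiers and copies of $En$ and $\Phi$, and membership in $W$ costs $O(m)$. This gives its size.

If $\Phi(A,\tilde u)$ holds, with witness $\tilde v$, Theorem 2 gives a valid annotated tree with head $(A,\varepsilon,last(\tilde v))$. By Theorem 1(1), the underlying $E$-tree has update set $set(\tilde v)=set(\tilde u)$, which is consistent. Thus $\|\Phi\|\subseteq Ans(E)$.

Conversely, take a tree of size at most $t$ for a pair in $Ans_{m,t}(E)$. By Theorem 1, it has a valid annotation for a list $\tilde v$ whose set is the update set of the tree. By Theorem 2, $\Phi(A,\tilde v)$ holds.

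Suppose that $\Gamma[En]$ holds. We show by induction that every $E$-tree with consistent updates gives a pair in $\|\Phi\|$. Its immediate subtrees have consistent updates, so their pairs are represented by lists $\tilde u_i$ satisfying $\Phi(C_i,\tilde u_i)$. Applying $\Gamma[En]$ to the root and these lists gives the assertion. Thus $\|\Phi\|=Ans(E)$.

Suppose finally that $\|\Phi\|=Ans(E)$. Under the premises of $\Gamma[En]$, attach to $\rho$ an $E$-tree for each pair $(C_i,set(\tilde u_i))$. This shows that $(head(\rho),W)\in Ans(E)=\|\Phi\|$, which is the required conclusion. □

**Proof of Theorem 4.** The number of types does not depend on $m$, which gives the bounds. In the safe case, every variable of a frame occurs in a guard or is a parameter. Parameters are bound for every $I\in\mathcal I(p)$, so the frames are safe.

We need the following fact about safe programs.

(†) *If an $E_s$-tree has head $p(\tilde a)$ and $I\in\mathcal I(p)$, then each of its constants occurs in $EDB$, in $IDB$, or among the $a_i$ with $i\in I$.*

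Let $D$ be this set of constants, and argue by induction on the tree. The bound terms of the root take values in $D$. By condition 2 of Definition 1 and the induction hypothesis, all constants of the subtrees lie in $D$. By condition 1, each remaining variable of the root occurs in a call or in an atom instantiated to a fact of $EDB$. Its value is therefore in $D$. This proves (†).

Now let $(p(\tilde a),U)$ be an answer with $|U|\le m$. Call one of its constants *new* if it occurs neither in $EDB$ nor in $IDB$. By (†), for every $I\in\mathcal I(p)$, each new constant occurs in $\tilde a$ at a position in $I$. In particular there are at most $k$ new constants. Give them distinct parameters as origins. Give every other constant itself as origin if it occurs in $IDB$, and otherwise a position at which it occurs in $EDB$.

This assigns a type $\sigma$ to $p(\tilde a)$ and a type to each member of $U$. Let $T$ be the set of the latter types. Then $\sigma$ and $T$ define a frame. Each type in $T$ is the type of at least one and at most $m$ members of $U$, so its $m$ copies can be mapped onto these members. Map the head to $p(\tilde a)$. Distinct copies share only parameters, so these assignments are compatible. Every guard can be satisfied by the choice of origins.

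In the case without safety, take for $T$ the signed predicates occurring in $U$, and use the same surjections. □

**Proof of Theorem 5.** Eliminate implications, push negations inward, rename bound variables apart, and move the quantifiers to the front. The size remains linear, and the matrix $\psi$ is built from literals by binary $\wedge$ and $\vee$.

Take a new variable $X$, and a new variable $X_g$ for each node $g$ of $\psi$, with literals as leaves. Write $[g]$ for $X_g=X$. Let $\psi'$ be the disjunction of $[\psi]$ and the following conjunctions:

- $g\wedge\neg[g]$, for each literal $g$;
- $[g_1]\wedge[g_2]\wedge\neg[g]$, for each $g=g_1\wedge g_2$;
- $[g_1]\wedge\neg[g]$ and $[g_2]\wedge\neg[g]$, for each $g=g_1\vee g_2$.

Suppose that $\psi$ is true. If all the listed conjunctions fail, induction shows that $[g]$ holds for every true $g$, so $[\psi]$ holds. Thus $\psi'$ holds for all values of the new variables.

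Suppose that $\psi$ is false. Using two elements, choose the new variables so that each $[g]$ has the truth value of $g$. Then $\psi'$ fails.

Hence $\psi$ can be replaced by $\psi'$, with the new variables universally quantified at the end of the prefix. □

**Proof of Theorem 6.** We have $|En_i|=O(|\Phi_{i-1}|+m)$. Since $s$ is fixed, Theorem 3 shows that $\Phi_s$ and $\Gamma$ have size $O(m+\log t)$. All the definitions are explicit, so Theorems 4 and 5 give item 1. The free variables of each formula $F$ occur in its frame, so Theorem 4 also gives item 3.

For item 2, fix a database and distinct values of $Z_0,Z_1$. Note that $\|\Phi_0\|=S_0$, and that $En_i$ defines $E_i$ whenever $\|\Phi_{i-1}\|=S_{i-1}$.

(a) *If $\Gamma$ holds, then $\|\Phi_s\|=S_s$.* Assume inductively that $\|\Phi_{i-1}\|=S_{i-1}$. Since $\Gamma[En_i]$ holds, Theorem 3 gives $\|\Phi_i\|=Ans(E_i)=S_i$.

(b) *If the database is $(m,t)$-bounded, then $\Gamma$ holds.* Assume again that $\|\Phi_{i-1}\|=S_{i-1}$. Each pair in $S_i$ lies in $S_s$, so it has at most $m$ updates and an $E_s$-tree of size at most $t$. The root of this tree comes from $IDB_i$, so it is an $E_i$-tree. Hence $Ans_{m,t}(E_i)=Ans(E_i)$. By Theorem 3, $\|\Phi_i\|=S_i$ and $\Gamma[En_i]$ holds.

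Now suppose that $\Gamma$ holds for some distinct values of $Z_0,Z_1$. By (a), every answer of $IDB$ lies in $\|\Phi_s\|$ and therefore has at most $m$ updates. By Theorem 4, it is an answer of a frame. The formula $F$ of that frame holds under the same substitution, so it is an answer of $\mathcal C_{m,t}$.

Conversely, any answer of $\mathcal C_{m,t}$ lies in $\|\Phi_s\|$ for some values of $Z_0,Z_1$ that satisfy $\Gamma$. By (a), it lies in $S_s$. The two programs therefore agree, and by (b) this case includes all $(m,t)$-bounded databases.

If $\Gamma$ holds for no distinct values, every $F$ is false and $\mathcal C_{m,t}$ has no answers. □

**Proof of Theorem 7.** On an $n$-small database, each $E_s$-tree contains $O(n)$ constants, either because $|\mathcal H|\le n$ or by (†). Hence its nodes have at most $N=O(n^k)$ distinct heads, and $\mu(n)=O(n^k)$.

Let $(A,U)$ be an answer, and let $\tau$ be a smallest $E_s$-tree with head $A$ and update set $U$. For each update in $U$, mark one node carrying it. Let $M(v)$ be the set of marked nodes in the subtree at $v$.

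Suppose that a node $v$ and a proper descendant $v'$ have the same head and $M(v)=M(v')$. Replacing the subtree at $v$ by the one at $v'$ keeps all marked nodes and adds no update. This contradicts minimality. Thus at most $N$ nodes on a branch share a value of $M$. These values form a chain, so a branch has at most $N(|U|+1)$ nodes. A similar depth bound for supports appears in [11].

1. The nodes with $M(v)\ne\emptyset$ lie on at most $|U|$ paths, each containing at most $N|U|$ such nodes. The remaining nodes form at most $cN|U|^2+1$ subtrees. Each of these has at most $N$ levels and hence at most $c^N$ nodes. Therefore $\tau$ has size at most
$$N|U|^2+(cN|U|^2+1)c^N=2^{O(n^k)}.$$
Theorem 6 applies with both $m$ and $\log t$ in $O(n^k)$.

2. Let $h=N(|U|+1)$. Define the *rank* of a predicate as the largest number of strongly connected components met by a path from it in the call graph. Let $T_d$ be the largest size of a subtree of $\tau$ whose head has rank at most $d$, or $0$ if there is none. In such a subtree, the nodes belonging to the component of the root form a path, by piecewise linearity. This path has at most $h$ nodes, and the subtrees attached to it have lower rank. So $T_d\le h(1+cT_{d-1})$ and $T_0=0$. Ranks are bounded by the number of predicates, so $\tau$ has size $n^{O(1)}$. Apply Theorem 6 with $m=\max(1,\mu(n))$.

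3. By Theorem 6(2), no member of the union gives a wrong answer on any database. By the proof of item 1, all $n$-small databases are $(b,2^b)$-bounded for some power of two $b=O(n^k)$. That member gives all their answers. The members up to it have total size $O(1+2+4+\dots+b)=O(n^k)$. □

**Proof of Theorem 8.** Sufficiency follows from Theorem 6.

Conversely, let the finite flat program $R$ agree with $IDB$ on $K$. Every answer has at most $m=\max(1,|R|)$ updates. For a rule $r\in R$ with unquantified variables $\tilde X$, let the first-order formula $\beta_r(\tilde X)$ say that its body is true and its updates are consistent.

On $K$, the statement that an atom has an answer is a finite disjunction of existential formulas built from the $\beta_r$. Hence membership of an instance in $E_s$ is first-order on $K$. For each $t\ge2$ there is therefore a formula $\gamma_{r,t}(\tilde X)$ which says, on $K$, that some $E_s$-tree of size at most $t$ has the head and update set of $r$. Indeed, at most $t$ rules can be arranged into a tree in finitely many ways. Their variables can be quantified existentially, and equality of two explicitly listed sets of updates is quantifier-free.

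Take the axioms of $K$, together with axioms saying that distinct constants denote distinct elements and that there are at least two elements. Every model of these axioms is isomorphic to a member of $K$. They are therefore inconsistent with

$$\{\beta_r(\tilde X)\}\cup\{\neg\gamma_{r,t}(\tilde X)\mid t\ge2\}.$$

By compactness, and since $\gamma_{r,t}$ implies $\gamma_{r,t+1}$, there is $t_r$ such that $\beta_r$ implies $\gamma_{r,t_r}$ on $K$. Choose $t\ge2$ at least as large as all the $t_r$. Then every member of $K$ is $(m,t)$-bounded. □

**Proof of Theorem 9.**

1. A flat rule that gives an answer with $\mu(n)$ updates contains at least $\mu(n)$ update atoms.

2. Take the two rules
$$\begin{aligned}
copy&\leftarrow +f(X_1,\dots,X_k),\,g(X_1),\dots,g(X_k),\\
copy&\leftarrow +f(X_1,\dots,X_k),\,g(X_1),\dots,g(X_k),\,copy.
\end{aligned}$$
If $g$ holds of $n$ constants, some answer has $n^k$ updates. Argue as in item 1.

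3. Take these two rules with $k=1$, together with
$$path(X,Y)\leftarrow e(X,Y),\qquad path(X,Y)\leftarrow e(X,Z),\,path(Z,Y).$$
Let $R$ be a flat program as in the statement. The database in which $g$ holds of $m$ constants and nothing else holds is $(m,t)$-bounded. It has an answer with $m$ updates, so $|R|\ge m$.

   It remains to show $|R|=\Omega(\log t)$. We may assume $|R|\le t/2$. Let $EDB$ be a directed $e$-path on $\lceil t/2\rceil$ constants that do not occur in $R$. This database is $(m,t)$-bounded. The update-free rules of $R$ for $path$ give a first-order formula $\varphi(X,Y)$, of quantifier rank at most $|R|$, that defines the transitive closure of $e$ on it. We regard the constants of $R$ as further arguments of $\varphi$.

   We use the following consequence of Gaifman's theorem [15]. In any relational structure, a formula of quantifier rank at most $\ell$ has the same value on any two tuples whose neighbourhoods of radius $7^\ell$ are isomorphic by a map sending one tuple to the other.

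   Put $d=7^{|R|}$, and suppose that the path has at least $4d+3$ vertices. Let $a$ and $b$ be its vertices number $d+1$ and $3d+3$. Their neighbourhoods of radius $d$ are disjoint isomorphic paths with no edge between them, and the constants of $R$ are isolated. Exchanging the two paths shows that $\varphi(a,b)$ and $\varphi(b,a)$ have the same value. But only the first is true. Hence $t/2<4\cdot7^{|R|}+3$, as required. □

**Proof of Theorem 10.** Let $\mathcal H=\{1,\dots,n\}$. For $x\in\{0,1\}^{n-1}$ put

$$D_x=\{e_{x_i}(i,i+1)\mid 1\le i<n\}\cup\{end(n)\}.$$

The pair $(w(1),\emptyset)$ is an answer on every $D_x$. It suffices to show that no rule of the flat program gives it on two of these databases.

Suppose that one rule does so on $D_x$ and $D_y$, with $x\ne y$, under substitutions $\theta$ and $\eta$. The rule has no updates. Let $j<n$ be the first position with $x_j\ne y_j$. Define $\pi(a,a)=a$, and $\pi(a,b)=n$ for $a\ne b$. Let $\zeta$ send each variable $X$ to $\pi(X\theta,X\eta)$. Since $\pi(a,a)=a$, the same equation holds for the constants of the rule. Thus $\zeta$ satisfies the equalities of the rule and sends its head to $w(1)$.

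Let $D$ be the set of body atoms of the rule under $\zeta$. The rule gives $(w(1),\emptyset)$ on $D$.

Consider a fact $e_\ell(a,b)\in D$ with $a\le j$. Since $a\ne n$, it comes from $e_\ell$-edges leaving $a$ in both $D_x$ and $D_y$. Therefore $x_a=y_a=\ell$, which forces $a<j$ and $b=a+1\le j$. So only vertices at most $j$ are reachable from $1$ in $D$. The only possible $end$ fact of $D$ is $end(n)$. Hence the original program has no answer for $w(1)$ on $D$, a contradiction.

Finally, every answer of the original program has no updates and is derived along a simple path. All databases over $\mathcal H$ are therefore $(1,n)$-bounded, and Theorem 6 applies. □
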